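# Eigen-convergence of Gaussian graph Laplacians by double counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Cheng and Wu on the eigen-convergence of Gaussian kernelized graph Laplacians built from $N$ random samples on a $d$-dimensional manifold. The proof counts eigenvalues by summing, in two orders, the squared inner products between graph eigenvectors and sampled eigenfunctions. Its only inputs are Taylor's formula, the scalar Bernstein inequality and the eigenfunction expansion of the Laplace-Beltrami operator. One argument covers the un-normalized, random-walk and density-corrected graph Laplacians. It gives the eigenvalue rate $(\log N/N)^{1/(d/2+2)}$ and the eigenvector rate $(\log N/N)^{1/(d/2+3)}$, each at its best bandwidth $\epsilon$. It also weakens the bandwidth condition from $\epsilon^{d/2+2}>c\log N/N$ to $\epsilon^{d/2+1}\gg\log N/N$.

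## 1 Introduction

Laplacian Eigenmaps [2] and Diffusion Maps [7] represent a dataset by the first few eigenvectors of a graph Laplacian. For data on a manifold, these methods are justified by convergence to the eigenfunctions of the Laplace-Beltrami operator. Point-wise convergence of the operator [7, 14] shows that every population eigenvalue has an empirical eigenvalue nearby. The harder task is to show that the graph has no other low-lying eigenvalues.

For the Gaussian kernel, Cheng and Wu proved eigen-convergence with rates for three graph Laplacians [6, Theorems 5.4, 5.5 and 6.7]. This paper gives a self-contained proof of all three theorems. It differs from theirs in the following ways.

- **Counting replaces the variational eigenvalue bounds.** A min-max proof must compare the graph and manifold energies with a constant close to 1, and [6] uses the heat kernel for this purpose. Our count works with any constant, and the Cauchy-Schwarz inequality supplies one.
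- **One calculation gives all the consistency estimates.** The degree, the operator and the Dirichlet form come from the local moments of order 0, 1 and 2 of the same kernel sum. No V-statistic is needed.
- **The three Laplacians are treated together.** They are one operator with different weights.

Section 2 collects preliminaries. Sections 3-5 carry out the three steps of the proof, and the main result is Theorem 5.1. Section 6 discusses limitations.

**Notations.** We write $|x-y|$ for Euclidean distance, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal M,dV)$. The vector of samples of $f$ is $\rho_Xf=(f(x_i))_{i=1}^N$. "W.h.p." means for all large $N$, on an event of probability $1-O(N^{-11})$. A fixed number of such events can be intersected. Bounds written $O(\cdot)$ or $o(\cdot)$ are deterministic, and uniform over points of $\mathcal M$ and sample indices. They may depend on $\mathcal M$, $p$ and objects declared fixed. The letter $C$ denotes constants depending only on $(\mathcal M,p)$.

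### 1.1 Overview of main results

#### 1.1.1 Set-up and assumptions

**Assumption 1.** $\mathcal M$ is a compact connected $C^\infty$ submanifold of a Euclidean space, of dimension $d$ and without boundary. The points $x_1,\dots,x_N$ are i.i.d. with law $p\,dV$, where $p\in C^\infty(\mathcal M)$ is positive.

**Assumption 2.** As $N\to\infty$, $\epsilon\to0+$ and $N\epsilon^{d/2+1}/\log N\to\infty$.

The kernel, the affinity matrix and the diagonal degree matrix are given by

$$
K_s(x,y)=(4\pi s)^{-d/2}e^{-|x-y|^2/4s},\qquad W_{ij}=K_\epsilon(x_i,x_j),\qquad D_i=\sum_jW_{ij}.
$$

Let $\tilde W=D^{-1}WD^{-1}$, with degree matrix $\tilde D$. The three graph Laplacians are

$$
L_{un}=\frac{D-W}{p\epsilon N},\qquad L_{rw}=\frac{I-D^{-1}W}{\epsilon},\qquad \tilde L_{rw}=\frac{I-\tilde D^{-1}\tilde W}{\epsilon}.
$$

As in [6], the first two are considered for constant $p$, and the third for general $p$. Throughout, $L$ is any one of them and Assumptions 1-2 are in force. Following the terminology of [6], we define the form rate and the point-wise rate by

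$$
\mathrm{Err}_{form}=\epsilon+\eta,\qquad \mathrm{Err}_{pt}=\epsilon+\frac{\eta}{\sqrt\epsilon},\qquad\text{where }\ \eta=\sqrt{\frac{\log N}{N\epsilon^{d/2}}}.
$$

Assumption 2 says exactly that $\mathrm{Err}_{pt}\to0$. We prove that the eigenvector error is $O(\mathrm{Err}_{pt})$ and the eigenvalue error is $O(\mathrm{Err}_{form}+\mathrm{Err}_{pt}^2)$. The latter is $O(\mathrm{Err}_{form})$ for every bandwidth allowed in [6].

**Table 1.** Comparison of the two proofs.

| | Cheng and Wu [6] | This paper |
|---|---|---|
| Locating the eigenvalues | Two min-max arguments | One count |
| Interpolation estimates | Heat kernel parametrix and Gaussian upper bound | Cauchy-Schwarz |
| Dirichlet form rate | V-statistic analysis from [5] | Same sum as the point-wise rate |
| Three Laplacians | Three proofs | One proof |
| Bandwidth | $\epsilon^{d/2+2}>c_K\log N/N$ | $\epsilon^{d/2+1}\gg\log N/N$ |

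#### 1.1.2 Eigenvalue counting and the interpolation mapping

Consider the array of squared inner products between empirical eigenvectors (rows) and sampled eigenfunctions (columns). Each column sums to about 1, because the eigenvectors form an orthonormal basis. Each low-lying row also sums to about 1 over a large fixed number of columns. The reason is that a vector of bounded graph energy interpolates to a function of bounded Dirichlet energy, which has little mass at high frequencies.

By point-wise convergence, an entry is negligible when its two eigenvalues lie on opposite sides of a threshold $t$ outside the population spectrum. Hence there are as many rows as columns below $t$. A poor constant in the energy bound only increases the number of columns we must keep.

#### 1.1.3 Road-map of analysis

- Step 1. Consistency on smooth functions (Proposition 3.1).
- Step 2. Equality of the empirical and population eigenvalue counts (Proposition 4.1).
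- Step 3. Eigenvalue and eigenvector rates (Theorem 5.1).

### 1.2 More related works

The variational approach originates in [3] and was developed for random samples using optimal transport in [4, 9]. Wahl [17] locates the spectrum of $L_{un}$ for uniform $p$ through heat kernel estimates and an operator Bernstein inequality, with stochastic error $\eta/\epsilon$. Finer perturbation expansions are developed in [1, 15]. For compactly supported kernels, [8, 10] obtain sharper eigenvector rates than those considered here, through multiscale Poincaré inequalities. None of these tools is needed below.

Several ingredients of our proof are known.

- Lemma 2.1 is the expansion of Coifman and Lafon [7]. The point-wise rate is due to Singer [14], and our treatment of the random degrees in Step 1 follows the idea of [6, Theorem 6.2].
- Step 2 is an instance of the classical principle that consistency and discrete compactness imply spectral convergence; see [16], and [11] for a variational version on graphs. The count adapts the familiar trace proof that nearby projections have equal rank. Sums of squared inner products appear in [1] as a measure of eigenspace error.
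- Our interpolation mapping is the Nadaraya-Watson average. Related averages are used in [3, 13]. The closest result is [10, Section 3.6], which proves an analogue of our gradient bound (14) for compactly supported kernels, using a transport map.
- Step 3 is the residual argument behind the Kato-Temple inequality [12]. Its use to upgrade a crude eigenvalue estimate follows [4] and [6].

The contribution here is to combine a non-sharp energy bound with the count, which makes the whole proof elementary.

## 2 Preliminaries

### 2.1 Graph and manifold Laplacians

All three Laplacians have the form

$$
(Lu)_i=\frac1{\epsilon m_i}\sum_ja_{ij}(u_i-u_j),\qquad a_{ij}=\frac{W_{ij}}{N^2q_iq_j},
$$

with the following positive weights.

| $L$ | $q_i$ | $m_i$ |
|---|---|---|
| $L_{un}$ | $p$ | $1/(Np)$ |
| $L_{rw}$ | $p$ | $\sum_ja_{ij}=D_i/(Np)^2$ |
| $\tilde L_{rw}$ | $D_i/N$ | $\sum_ja_{ij}=\tilde D_i$ |

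Since $a_{ij}=a_{ji}$, the operator $L$ is self-adjoint for $\langle u,v\rangle_m=\sum_im_iu_iv_i$. Its Dirichlet form is

$$
E(u)=\langle u,Lu\rangle_m=\frac1{2\epsilon}\sum_{i,j}a_{ij}(u_i-u_j)^2.
$$

Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues, and let $v_1,\dots,v_N$ be any corresponding eigenbasis that is orthonormal for $\langle\cdot,\cdot\rangle_m$.

The operator $-\Delta$ on $\mathcal M$ has eigenvalues $0=\mu_1<\mu_2\le\cdots\to\infty$ and an orthonormal basis of smooth eigenfunctions $\psi_l$. For smooth $f$ we have $\|\nabla f\|^2=\sum_l\mu_l\langle f,\psi_l\rangle^2$. Therefore, for every $R\ge1$,

$$
0\le\|f\|^2-\sum_{l\le R}\langle f,\psi_l\rangle^2\le\frac{\|\nabla f\|^2}{\mu_{R+1}}.\tag{1}
$$

### 2.2 Kernel integrals and kernel sums

The first lemma is a Taylor expansion [7, Lemma 8]. We include its proof in Appendix A.

**Lemma 2.1.** There is $\omega\in C^\infty(\mathcal M)$ such that, for all $g\in C^4(\mathcal M)$ and $0<s\le1$,

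$$
\int K_s(x,y)g(y)\,dV(y)=g(x)+s(\Delta g+\omega g)(x)+O(s^2\|g\|_{C^4}).
$$

In particular, $\int K_s(x,y)\,dV(y)\le C$. Since $z^re^{-z^2/8}$ is bounded for $z\ge0$, we also have

$$
K_s(x,y)\,|x-y|^r\le Cs^{r/2}K_{2s}(x,y),\qquad r=0,1,2.\tag{2}
$$

Bernstein's inequality states that for i.i.d. $Y_j$ with $|Y_j|\le B$ and $\mathbb EY_j^2\le\nu$, and for $\tau>0$,

$$
\Pr\Big[\Big|\frac1N\sum_jY_j-\mathbb EY_1\Big|>\tau\Big]\le2\exp\Big(-\frac{N\tau^2}{2\nu+4B\tau/3}\Big).
$$

Take $\tau$ to be a large multiple of $\sqrt{\log N/N}\le\eta$. Then for fixed continuous $g$, w.h.p.

$$
\frac1N\sum_i\frac{g(x_i)}{p(x_i)}=\int g\,dV+O(\eta).\tag{3}
$$

**Lemma 2.2.** Let $F=F_N$ be deterministic smooth functions on $\mathcal M\times\mathcal M$ with $F=O(K_{2\epsilon})$ and $\nabla_xF=O(\epsilon^{-d/2-2})$. Then w.h.p., simultaneously for all $x\in\mathcal M$,

$$
\frac1N\sum_jF(x,x_j)=\int F(x,y)p(y)\,dV(y)+O(\eta).
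$$

*Proof.* For a given $x$, Bernstein's inequality applies with $B,\nu=O(\epsilon^{-d/2})$. If $A$ is fixed and $N$ is so large that $A\eta\le1$, the deviation exceeds $A\eta$ with probability at most $2N^{-cA^2}$, where $c>0$ does not depend on $A$. Choose $A$ large and take a union bound over an $N^{-3}$-net of $\mathcal M$ with $O(N^{3d})$ points.

By Assumption 2, $\epsilon^{-d/2-2}=O(N^2)$. So passing from the net to an arbitrary $x$ costs $O(1/N)=O(\eta)$. ∎

Taking $F=K_s$ and using Lemma 2.1, we obtain w.h.p., for $s\in\{\epsilon/4,\epsilon/2,\epsilon,2\epsilon\}$,

$$
\hat p_s(x):=\frac1N\sum_jK_s(x,x_j)=p(x)+s(\Delta p+\omega p)(x)+O(\epsilon^2+\eta).\tag{4}
$$

## 3 Consistency on smooth functions in Step 1

**Proposition 3.1.** W.h.p. the weights satisfy

$$
q_i=p(x_i)+O(\mathrm{Err}_{form}),\qquad Nm_i=\frac1{p(x_i)}+O(\mathrm{Err}_{form}).\tag{5}
$$

For fixed $f\in C^\infty(\mathcal M)$, w.h.p.

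$$
\|L\rho_Xf+\rho_X\Delta f\|_m=O(\mathrm{Err}_{pt}),\tag{6}
$$

$$
\|\rho_Xf\|_m^2=\|f\|^2+O(\mathrm{Err}_{form}),\qquad E(\rho_Xf)=\|\nabla f\|^2+O(\mathrm{Err}_{form}).\tag{7}
$$

*Proof.* Either $q_j=p$ or $q_j=\hat p_\epsilon(x_j)$. So (4) gives the first part of (5), and more precisely

$$
\frac1{q_j}=\frac{1+\epsilon b(x_j)}{p(x_j)}+O(\epsilon^2+\eta),\tag{8}
$$

where the smooth function $b$ is $0$ or $-\Delta p/p-\omega$, respectively.

For $r=0,1,2$, put $g_x(y)=(f(y)-f(x))^r$ and define the local moment

$$
S_r(x)=\frac1N\sum_j\frac{K_\epsilon(x,x_j)\,g_x(x_j)}{q_j}.
$$

Since $\mathcal M$ is compact and embedded, $f$ is Lipschitz for the Euclidean distance. Hence (2) gives $K_\epsilon(x,y)g_x(y)=O(\epsilon^{r/2}K_{2\epsilon}(x,y))$.

Insert (8) into $S_r$. The remainder contributes $O(\epsilon^{r/2}(\epsilon^2+\eta))$, because $\hat p_{2\epsilon}=O(1)$. To the main term we apply Lemma 2.2, with

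$$
F(x,y)=\epsilon^{-r/2}K_\epsilon(x,y)\,g_x(y)\,\frac{1+\epsilon b(y)}{p(y)},
$$

and then Lemma 2.1. This yields

$$
\begin{aligned}
S_r(x)&=\int K_\epsilon(x,y)g_x(y)(1+\epsilon b(y))\,dV(y)+O(\epsilon^2+\epsilon^{r/2}\eta)\\
&=g_x(x)+\epsilon\big(\Delta g_x+(\omega+b)g_x\big)(x)+O(\epsilon^2+\epsilon^{r/2}\eta).
\end{aligned}
$$

For $r=1,2$ we have $g_x(x)=0$, while $(\Delta g_x)(x)$ equals $\Delta f(x)$ and $2|\nabla f(x)|^2$, respectively. Thus

$$
S_0=1+O(\mathrm{Err}_{form}),\qquad \frac{S_1}{\epsilon}=\Delta f+O(\mathrm{Err}_{pt}),\qquad \frac{S_2}{2\epsilon}=|\nabla f|^2+O(\mathrm{Err}_{form}).\tag{9}
$$

The number $Nq_im_i$ equals $1$ or $S_0(x_i)$. This completes (5), and shows that $\sum_im_i=O(1)$. By the definitions,

$$
(L\rho_Xf)_i=-\frac{S_1(x_i)}{\epsilon Nq_im_i},\qquad \|\rho_Xf\|_m^2=\sum_im_if(x_i)^2,\qquad E(\rho_Xf)=\frac1N\sum_i\frac{S_2(x_i)}{2\epsilon q_i}.
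$$

Now (6) follows from (9). Both parts of (7) follow from (5), (9) and (3), the last applied to $g=f^2$ and $g=|\nabla f|^2$. ∎

## 4 Eigenvalue counting in Step 2

**Proposition 4.1.** Fix $t>0$ that is not an eigenvalue of $-\Delta$. Then w.h.p.

$$
\#\{j:\lambda_j<t\}=\#\{l:\mu_l<t\}.
$$

The proof rests on an approximate Parseval identity for vectors of bounded energy, which we establish first.

### 4.1 The interpolation mapping

**Lemma 4.2.** There is $C_0$, depending only on $(\mathcal M,p)$, with the following property. For fixed $t>0$ and $R\ge1$, w.h.p., uniformly over $u\in\mathbb R^N$ with $\|u\|_m=1$ and $E(u)\le t$,

$$
\Big|\sum_{l\le R}\langle u,\rho_X\psi_l\rangle_m^2-1\Big|\le\frac{C_0t}{\mu_{R+1}}+o(1).
$$

*Proof.* We work on the event where (4) and (5) hold, which does not depend on $u$. Define a smooth partition of unity and the interpolant of $u$ by

$$
w_i(x)=\frac{K_{\epsilon/4}(x,x_i)}{N\hat p_{\epsilon/4}(x)},\qquad f=\sum_iu_iw_i.
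$$

Let $g$ be a fixed smooth function. Using $1/\hat p_{\epsilon/4}=1/p+o(1)$, then Lemma 2.1 for $g/p$, and then (5), we get

$$
\int w_i\,g\,dV=\frac1N\Big(\frac{g(x_i)}{p(x_i)}+o(1)\Big)=m_i\big(g(x_i)+o(1)\big).\tag{10}
$$

We control both the norm and the gradient of $f$ through the local variance

$$
\sigma^2:=\sum_iw_i(u_i-f)^2=\sum_iw_iu_i^2-f^2=\frac12\sum_{i,j}w_iw_j(u_i-u_j)^2.\tag{11}
$$

*Variance.* The inequality $|y-z|^2+|x-y|^2\le4|x-y|^2+4|x-z|^2$ gives

$$
K_{\epsilon/4}(x,y)\,K_{\epsilon/4}(x,z)\le4^dK_\epsilon(y,z)\,K_\epsilon(x,y).
$$

Set $y=x_i$, $z=x_j$ and integrate in $x$. This shows that $\int w_iw_j\,dV\le CW_{ij}/N^2\le Ca_{ij}$. By the last expression in (11),

$$
\int\sigma^2\,dV\le C\epsilon E(u).\tag{12}
$$

*Norm and coefficients.* By (11), $\|f\|^2=\sum_iu_i^2\int w_i\,dV-\int\sigma^2\,dV$. Apply (12), and (10) with $g=1$ and $g=\psi_l$. Since $\sum_im_i|u_i|\le(\sum_im_i)^{1/2}=O(1)$, we obtain

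$$
\|f\|^2=1+o(1),\qquad\langle f,\psi_l\rangle=\langle u,\rho_X\psi_l\rangle_m+o(1)\quad(l\le R).\tag{13}
$$

*Gradient.* Let $\xi_i(x)=\nabla_x\log K_{\epsilon/4}(x,x_i)$, so that $|\xi_i|\le2|x-x_i|/\epsilon$. We have $\nabla w_i=w_i(\xi_i-\sum_jw_j\xi_j)$, and therefore $\nabla f=\sum_iw_i(u_i-f)\xi_i$. By Cauchy-Schwarz, (2) and (4),

$$
|\nabla f|^2\le\sigma^2\sum_iw_i|\xi_i|^2\le\frac{C\sigma^2}{\epsilon}\,\frac{\hat p_{\epsilon/2}}{\hat p_{\epsilon/4}}\le\frac{C\sigma^2}{\epsilon}.
$$

Integrating and using (12) gives

$$
\|\nabla f\|^2\le C_0E(u).\tag{14}
$$

The lemma follows by inserting (13) and (14) into (1). ∎

### 4.2 Double counting

*Proof of Proposition 4.1.* Let $n=\#\{j:\lambda_j<t\}$ and $n_0=\#\{l:\mu_l<t\}\ge1$. Fix $R\ge n_0$ so large that $C_0t/\mu_{R+1}\le1/(4n_0)$. This choice does not depend on $N$. For $j\le N$ and $l\le R$, put $c_{jl}=\langle v_j,\rho_X\psi_l\rangle_m$.

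Expand $\rho_X\psi_l$ in the basis $(v_j)$. By (7) and (6), w.h.p.

$$
\sum_jc_{jl}^2=1+o(1),\qquad\sum_j(\lambda_j-\mu_l)^2c_{jl}^2=o(1),\qquad l\le R.
$$

If exactly one of $j\le n$ and $l\le n_0$ holds, then $t$ lies between $\lambda_j$ and $\mu_l$. In that case $|\lambda_j-\mu_l|\ge|t-\mu_l|$, a fixed positive number. So the sum of $c_{jl}^2$ over all such pairs is $o(1)$, and

$$
\sum_{j\le n}\ \sum_{l\le R}c_{jl}^2=\sum_{l\le n_0}\ \sum_{j\le N}c_{jl}^2+o(1)=n_0+o(1).\tag{15}
$$

For $j\le n$ we have $E(v_j)=\lambda_j<t$. By Lemma 4.2, every inner sum on the left of (15) is within $1/(3n_0)$ of $1$ once $N$ is large.

If $n\ge n_0+1$, the left side is therefore at least $n_0+1/3$. If $n\le n_0-1$, it is at most $n_0-2/3$. Both contradict (15) for large $N$, so $n=n_0$. ∎

## 5 Step 3 and eigen-convergence

**Theorem 5.1.** Let Assumptions 1 and 2 hold. Let $L=\tilde L_{rw}$, or let $p$ be constant and $L\in\{L_{un},L_{rw}\}$. Fix $k_{max}$. For all large $N$, with probability greater than $1-N^{-10}$, the following holds for every $k\le k_{max}$. First,

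$$
|\lambda_k-\mu_k|=O\Big(\epsilon+\frac{\log N}{N\epsilon^{d/2+1}}\Big).\tag{16}
$$

Second, there is an eigenfunction $\psi_k'$ of $-\Delta$, with eigenvalue $\mu_k$ and $\|\psi_k'\|=1$, such that

$$
\frac1{\sqrt N}\,\|v_k-\rho_X\psi_k'\|_2=O\Big(\epsilon+\sqrt{\frac{\log N}{N\epsilon^{d/2+1}}}\Big).\tag{17}
$$

If $\mu_k$ is simple, then $\psi_k'=\pm\psi_k$.

**Remark 1 (The theorems of Cheng and Wu).** Theorems 5.4, 5.5 and 6.7 of [6] assume simple eigenvalues, $\epsilon\to0$, and $\epsilon^{d/2+2}>c_K\log N/N$ for a particular constant $c_K>0$. The last condition reads $\eta<\epsilon/\sqrt{c_K}$. It implies Assumption 2, and it gives $\eta^2/\epsilon=O(\eta)$. So (16) yields their eigenvalue bound

$$
|\lambda_k-\mu_k|=O\Big(\epsilon+\sqrt{\frac{\log N}{N\epsilon^{d/2}}}\Big).
$$

Their normalized eigenvectors are $v_k/\sqrt{Np}$ for $L_{un}$ and $L_{rw}$, and $v_k/\sqrt N$ for $\tilde L_{rw}$. Each is compared with $\rho_X\psi_k$ divided by the same factor. Hence (17) is their eigenvector bound, with their scalars $\alpha_k$ equal to $\pm1$. The failure probability $N^{-10}$ is smaller than in each of their three statements.

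The choice $\epsilon\sim(\log N/N)^{1/(d/2+2)}$ makes (16) of order $\epsilon$, and $\epsilon\sim(\log N/N)^{1/(d/2+3)}$ does the same for (17). These are the rates in the abstract.

*Proof of Theorem 5.1.* Fix $k$, and write $\mu=\mu_k$ and $J=\{l:\mu_l=\mu\}$. Let $2\gamma$ be the distance from $\mu$ to the rest of the spectrum of $-\Delta$. Apply Proposition 4.1 at $t=\mu+\gamma$, and also at $t=\mu-\gamma$ if $\mu>0$. Then w.h.p.

$$
|\lambda_j-\mu|\ge\gamma\qquad\text{for all }j\notin J.\tag{18}
$$

Next apply Proposition 3.1 to $\psi_l$ and $\psi_l+\psi_{l'}$ for $l,l'\in J$. By linearity and polarization, (6) and (7) then hold uniformly over all unit-norm functions in the eigenspace of $\mu$.

This eigenspace has dimension $|J|$. So it contains a unit-norm $\psi_k'$ whose coefficients $c_j=\langle v_j,\rho_X\psi_k'\rangle_m$ vanish at the $|J|-1$ indices $j\in J\setminus\{k\}$. Choose its sign so that $c_k\ge0$. In the basis $(v_j)$, estimates (7) and (6) give

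$$
\sum_jc_j^2=1+O(\mathrm{Err}_{form}),\qquad\sum_j(\lambda_j-\mu)c_j^2=O(\mathrm{Err}_{form}),\qquad\sum_j(\lambda_j-\mu)^2c_j^2=O(\mathrm{Err}_{pt}^2).
$$

By (18) and the third estimate, the terms with $j\ne k$ contribute $O(\mathrm{Err}_{pt}^2)$ to each of the first two sums.

The first sum now gives $c_k=1+O(\mathrm{Err}_{pt})$, so

$$
\|v_k-\rho_X\psi_k'\|_m^2=(1-c_k)^2+\sum_{j\ne k}c_j^2=O(\mathrm{Err}_{pt}^2).
$$

This proves (17), because $m_i\ge1/(CN)$ by (5).

The second sum gives $|\lambda_k-\mu|\,c_k^2=O(\mathrm{Err}_{form}+\mathrm{Err}_{pt}^2)$. This proves (16), because $2\eta\le\epsilon+\eta^2/\epsilon$.

We have used a fixed number of events, so the failure probability is $O(N^{-11})$. This is less than $N^{-10}$ for large $N$. ∎

**Remark 2 (Repeated eigenvalues).** By (7) and (17), the functions $\psi_k'$, $k\in J$, have Gram matrix $I+O(\mathrm{Err}_{pt})$. Gram-Schmidt therefore turns them into an orthonormal basis of the eigenspace for which (17) still holds. This recovers the extension to higher multiplicity described in [6].

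## 6 Discussion

The count uses $R$ eigenfunctions, and $R$ may be much larger than $k_{max}$. This affects the threshold on $N$, which is unspecified here as in [6], but not the constants in (16) and (17). Like the theorem of [6], ours concerns a fixed number of eigenvalues.

The proof needs the point-wise error to vanish, so it does not reach the connectivity regime $\epsilon^{d/2}\gg\log N/N$. Measuring the residual in a negative Sobolev norm, as in [8, 10], may close that gap and improve (17). Since no property of the heat kernel is used, we also expect the method to apply to other smooth kernels. We have not carried out these extensions.

## Appendix A. Proof of Lemma 2.1

By compactness there is $r_0>0$ such that, for every $x$, in normal coordinates $y=\exp_xz$ with $|z|<r_0$,

$$
|x-y|^2=|z|^2-A(z),\qquad A=A_4+A_5+O(|z|^6),\qquad|A(z)|\le|z|^2/2,
$$

$$
dV(y)=\big(1+B_2+B_3+O(|z|^4)\big)\,dz.
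$$

Here $A_n$ and $B_n$ are homogeneous polynomials of degree $n$ in $z$ that depend smoothly on $x$. There is no cubic term in $A$, because the acceleration of a geodesic is normal to $\mathcal M$. Outside this coordinate ball, $|x-y|$ is bounded below, so that region contributes $O(s^2\|g\|_\infty)$ to the integral.

Inside the ball, put $z=\sqrt s\,\zeta$ and $G(\zeta)=(4\pi)^{-d/2}e^{-|\zeta|^2/4}$. Apply $|e^a-1-a|\le a^2e^{|a|}$ to $a=A(z)/4s$, which satisfies both $|a|\le|\zeta|^2/8$ and $a=O(s|\zeta|^4)$. This gives

$$
K_s(x,y)\,dV(y)=\Big[G(\zeta)\big(1+sP(\zeta)+s^{3/2}Q(\zeta)\big)+O\big(s^2e^{-|\zeta|^2/16}\big)\Big]d\zeta,
$$

where $P=A_4/4+B_2$ is even and $Q=A_5/4+B_3$ is odd. By Taylor's formula,

$$
g(y)=g(x)+s^{1/2}g_1(\zeta)+s\,g_2(\zeta)+s^{3/2}g_3(\zeta)+O(s^2|\zeta|^4\|g\|_{C^4}),
$$

where $g_n$ is homogeneous of degree $n$ and $g_2(\zeta)=\frac12\nabla^2g(x)(\zeta,\zeta)$.

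Multiply the two expansions and integrate over $|\zeta|<r_0/\sqrt s$. The terms of order $s^{1/2}$ and $s^{3/2}$ are odd in $\zeta$, so they integrate to zero. The terms of order $s^2$ and higher contribute $O(s^2\|g\|_{C^4})$, and so does extending the remaining integrals to $\mathbb R^d$.

Finally, $G$ is a centered probability density with covariance $2I$, so $\int Gg_2\,d\zeta=\Delta g(x)$. The lemma follows with the smooth function $\omega(x)=\int GP\,d\zeta$. ∎
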